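# A nearly linear, margin-free lower bound on quantized attention heads for parity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-attention layer followed by a fixed-size ReLU network needs $n/(\log n)^{O(1)}$ heads to compute the parity of $n$ bits, provided that each unnormalized attention weight and each head's value vectors have polylogarithmically many bits. No margin is assumed, arithmetic is exact, and the output projections and network weights are arbitrary reals. Earlier results give $\Omega(\sqrt n)$ heads in this setting. More generally, we determine up to polylogarithmic factors the trade-off between the number of heads and the number of hyperplanes used in post-processing.

## 1 Introduction

Kozachinskiy et al. (2026) proved that a one-layer transformer of fixed size cannot compute parity on long inputs. How many heads does it need? Hsu (2026) showed that $h$ heads and a rational post-processing function of degree $p$ must satisfy $hp\ge n/4$. Sharper constants are known for polynomial and linear post-processing (Hsu and Xu, 2026; Rajaraman et al., 2026).

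For ReLU networks, the known bound depends on a margin. Hsu (2026) proved $hm^\ell\ln(2\ell/\gamma)^{2\ell}=\Omega(n)$ for normalized networks of width $m$, depth $\ell$ and margin $\gamma$. But a sum of $h$ fractions can cancel to $2^{-\Omega(h)}$ even when all numerators and denominators are small integers. At margin $2^{-h}$ and fixed network size, this bound gives only $h=\Omega(n^{1/(2\ell+1)})$.

The best margin-free bound that we know for fixed-size networks is $h=\Omega(\sqrt n)$. It follows from the argument of Kozachinskiy et al. and the recent bound of $8p\sqrt n$ on the average sensitivity of degree-$p$ polynomial threshold functions (OpenAI, 2026). Average sensitivity cannot give more, because $O(\sqrt n)$ heads compute parity on 99% of inputs.

We raise $\sqrt n$ to $n/(\log n)^{O(1)}$ for quantized heads of polylogarithmic bit length and dimension. If the post-processing function decides using $s$ hyperplanes, then the decision is constant on a subcube of dimension $\lfloor n/(hs(\log n)^{O(1)})\rfloor$. Conversely, $hs\ge n$ suffices for parity.

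The result has two limitations. It does not cover arbitrary real attention weights and values, so it does not subsume Hsu's theorem. Also, for ReLU networks its dependence on the width is polynomial only when the network has bounded input dimension.

The proof shares its outline with lower bounds for slicing the hypercube by hyperplanes (Yehuda and Yehudayoff, 2021; Sauermann and Xu, 2025; and especially Xie, 2026). We fix some coordinates, find a fractional point far from all decision boundaries, and round it. Here the boundaries have degree $h$, which may be close to $n$. The new observation is that a sum of heads can behave like a high-degree polynomial in only a few directions. Up to logarithmic factors, it behaves like a polynomial of degree $q$ along a subspace of codimension $h/q$. We round accurately in those few directions and coarsely in the rest.

## 2 Definitions

We use the model of Hsu (2026).

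**Definition 1.** A *self-attention head* is a map $A\colon\{0,1\}^n\to\mathbb R^d$ given by
$$A(x)=\frac{\sum_{i=1}^n\exp\langle \mathsf Q(x_n),\mathsf K_i(x_i)\rangle\,\mathsf V_i(x_i)}{\sum_{i=1}^n\exp\langle \mathsf Q(x_n),\mathsf K_i(x_i)\rangle}.$$
The key and value embeddings may depend arbitrarily on the position $i$. A *layer with $h$ heads post-processed by* $u\colon\mathbb R^d\to\mathbb R$ is the function $T(x)=u(A_1(x)+\dots+A_h(x))$. It *sign-represents* $g\colon\{0,1\}^n\to\{0,1\}$ if $T(x)>0$ exactly when $g(x)=1$.

**Definition 2.** A head is *$(B,r)$-quantized* if the following hold.

- For each $a\in\{0,1\}$, the numbers $\exp\langle\mathsf Q(a),\mathsf K_i(b)\rangle$ are, up to a common positive factor, integers in $[1,2^B]$.
- $\mathsf V_i(b)=M\,\mathsf U_i(b)$, where $\mathsf U_i(b)\in\mathbb Z^r$ has entries of magnitude at most $2^B$. The head's output projection $M\in\mathbb R^{d\times r}$ is arbitrary.

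Nothing is rounded when the layer is evaluated.

**Definition 3.** A function $u\colon\mathbb R^d\to\mathbb R$ is an *$s$-test function* if there are $s$ affine functions on $\mathbb R^d$ whose signs at $y$, in $\{-,0,+\}$, determine whether $u(y)>0$.

**Definition 4.** A *ReLU network of width $m$ and depth $\ell$* has $\ell$ layers of at most $m$ ReLU gates each, followed by an affine output. Its weights and biases are arbitrary reals.

## 3 Lower bound

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $n\ge3$, and let $T$ be a layer with $h$ heads, each $(B,r)$-quantized, post-processed by an $s$-test function. If $k$ is a positive integer and*
$$k\,h\,r\,s\le\frac{n}{C(B+\ln n)^2(\ln n)^6},\tag{1}$$
*then the predicate $T(x)>0$ is constant on some $k$-dimensional subcube. In particular, if $T$ sign-represents parity, then*
$$h\,r\,s>\frac{n}{C(B+\ln n)^2(\ln n)^6}.$$

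As observed by Kozachinskiy et al. (2026), once $x_n=0$ is fixed, the numerators and denominator of each head are affine in the other bits. Encode the bits by $\pm1$, and regard these affine functions as functions on $\mathbb R^n$ that ignore the last coordinate. The $s$ tests then become rational functions $F_1,\dots,F_s$, each of the form
$$F(x)=\sum_{j=1}^h\frac{N_j(x)}{D_j(x)}.\tag{2}$$
Here $N_j$ and $D_j$ are affine, and $D_j>0$ on $[-1,1]^n$.

Put $R=h(r+1)$ and $L=2B+1+\ln n$. After rescaling, and before the output projections are applied, the $h$ denominators and $hr$ numerators have integer gradients $a_1,\dots,a_R$ of Euclidean norm at most $e^L$. Order them so that $\nabla D_j=a_j$ for $j\le h$. Every $\nabla N_j$ lies in the real span of $a_1,\dots,a_R$.

We assume (1) throughout. Thus $n$ is large and $R,s,L\le n$. All constants in $O(\cdot)$ are universal and independent of $C$. Let $J$ be the least integer with $2^J>(L+2)R$, so $J=O(\ln n)$. Put
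$$\kappa=\frac{2(L+2)R(J+1)}{n}.$$
The letter $q$ always ranges over $1,2,4,\dots,2^J$.

The first lemma identifies the subspaces in which many heads are concentrated. It is a variant of the canonical filtration of a lattice (Grayson, 1984), and it is the only place where integrality is used. Call a list of nonzero vectors of norm at most $e^L$ *$q$-sparse* if, for every $\nu$,

- every $\nu$-dimensional subspace contains at most $q\nu$ of them, and
- every $\nu$ linearly independent ones span a parallelepiped of volume at least $e^{-\nu}$.

**Lemma 1.** *There are a set $I\subseteq[n]$ with $|I|\ge n/2$ and subspaces $V_1\supseteq V_2\supseteq V_4\supseteq\dots\supseteq V_{2^J}=\{0\}$ of $\mathbb R^I$ with the following properties. Write $\Pi_q$ for the orthogonal projection onto $V_q$, and $W_q=V_q^\perp$.*

*(a) $V_1$ contains every restriction $a_j|_I$.*

*(b) $\|\Pi_qe_i\|_2^2\le2\kappa/q$ for every coordinate vector $e_i$ with $i\in I$.*

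*(c) The nonzero projections of the vectors $a_j|_I$ onto $W_q$ form a $q$-sparse list.*

*Proof.* For a rational subspace $V\subseteq\mathbb R^I$, let $H(V)$ be the covolume of the lattice $V\cap\mathbb Z^I$ in $V$, with $H(\{0\})=1$. Then $H(V)^2$ is a positive integer. We use the inequality
$$H(V+V')\,H(V\cap V')\le H(V)\,H(V')\tag{3}$$
of Struppeck and Vaaler (1990) and Schmidt (1991). Let $c(V)$ be the number of $j$ with $a_j|_I\in V$, and define
$$\Phi_q(V)=\ln H(V)+\dim V-\frac{L+2}{q}\,c(V).$$
Choose $I$ and rational subspaces $V_q\subseteq\mathbb R^I$ to minimize
$$\kappa\,(n-|I|)+\sum_q q\,\Phi_q(V_q).\tag{4}$$
The minimum exists because (4) takes finitely many values below any given bound. Given $I$, take each $V_q$ to be a minimizer of $\Phi_q$ of largest dimension.

Comparison with $I=[n]$ and zero subspaces gives $\kappa(n-|I|)\le(L+2)R(J+1)$. Hence $|I|\ge n/2$. For $q=2^J$, every nonzero subspace has $\Phi_q>0$, so $V_{2^J}=\{0\}$.

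The count $c$ is monotone and satisfies $c(V+V')+c(V\cap V')\ge c(V)+c(V')$. Together with (3), this gives
$$\Phi_q(V_q+V_{2q})+\Phi_{2q}(V_q\cap V_{2q})\le\Phi_q(V_q)+\Phi_{2q}(V_{2q}).$$
So $V_q+V_{2q}$ also minimizes $\Phi_q$. By maximality of the dimension, $V_{2q}\subseteq V_q$.

For (b), delete coordinate $i$ from $I$ and from the vectors of every $V_q$. No count $c(V_q)$ decreases. Put $\pi_q=\|\Pi_qe_i\|_2^2$. If $\pi_q<1$, deletion is injective on $V_q$ and multiplies volumes by $\sqrt{1-\pi_q}$, so $\ln H$ drops by at least $\pi_q/2$. If $\pi_q=1$, then $\mathbb Ze_i$ is an orthogonal summand of the lattice, so $H$ is unchanged and the dimension drops by one. Minimality of (4) therefore gives $\sum_q q\pi_q/2\le\kappa$, which proves (b).

For (c), take $\nu\ge1$ of the vectors whose projections onto $W_q$ are independent. Let $\omega$ be the volume that these projections span. Let $t$ be the number of nonzero projections in their linear span. Adjoining the $\nu$ vectors to $V_q$ produces a subspace with $H\le\omega H(V_q)$, and it increases $c$ by $t$. By minimality,
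$$0<(L+2)t\le q(\ln\omega+\nu)\le q(L+1)\nu.$$
Thus $\omega\ge e^{-\nu}$ and $t<q\nu$, which proves (c). Since $t\ge\nu$, there can be no nonzero projection when $q=1$. This proves (a). $\square$

Fix the coordinates outside $I$ to arbitrary signs. From now on, all functions are functions on $\mathbb R^I$.

The next lemma separates one direction in a sparse list from all the others. Covering by independent sets is used for a similar purpose in the regularity bound of Nagel and Trok (2020). Here we also need a bound on norms.

**Lemma 2.** *Consider a $q$-sparse list of at most $n$ vectors in a Euclidean space $W$, and let $\xi$ be a unit vector parallel to one of them. Put $\tau=\lceil4q\ln n\rceil+1$. There are $v_1,\dots,v_\tau\in W$, with $\langle v_t,\xi\rangle=1$ and $\|v_t\|_2\le e^{O(L)}$, such that every vector in the list not parallel to $\xi$ is orthogonal to some $v_t$.*

*Proof.* For each $w$ in the list not parallel to $\xi$, let $w'$ be its projection onto $\xi^\perp$. A $\nu$-dimensional subspace contains at most $q(\nu+1)\le2q\nu$ of these projections. Any $\nu\ge1$ independent projections have volume at least $e^{-\nu-1-L}\ge e^{-(L+2)\nu}$.

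Let $S$ be the set of vectors not yet handled. Choose $\nu\ge|S|/(2q)$ of them with independent projections. Repeatedly discard a chosen vector whose projection is at distance less than $e^{-4L-4}$ from the span of the other remaining chosen projections. Fewer than $\nu/2$ are discarded, since otherwise the original volume would be less than $e^{-(2L+2)\nu}e^{L\nu}=e^{-(L+2)\nu}$.

The surviving projections $w'$ have a dual basis $\{w^*\}$ in their span, with $\|w^*\|_2\le e^{4L+4}$. Summing over the survivors, put
$$v=\xi-\sum_w\langle\xi,w\rangle w^*.$$
This vector is orthogonal to every survivor, has inner product $1$ with $\xi$, and has norm $e^{O(L)}$. Each such vector handles at least a $1/(4q)$ fraction of $S$, so $\tau$ of them suffice. Pad with copies of $\xi$ if necessary. $\square$

For a polynomial $f$ on $W_q$, write $\|f\|$ for the maximum of $|f|$ on the Euclidean unit ball. We show that along $W_q$, the first $O(q\ln n)$ Taylor terms of (2) control all later ones, regardless of cancellation among the heads.

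**Lemma 3.** *Let $F$ have the form (2), and let $\|z\|_\infty\le1/2$. Write $F(z+y)=\sum_{p\ge0}f_p(y)$ for small $y\in W_q$, with $f_p$ homogeneous of degree $p$. Put $p_0=2\tau+q$ and $\mu=\max_{p\le p_0}\|f_p\|$. Then, with $K=O(qL\ln n)$,*
$$|f_p(y)|\le e^K\mu\,(4\|y\|_\infty)^p\qquad\text{for all }p\ge0\text{ and }y\in W_q.$$

*Proof.* For $p\le p_0$, this follows from $\|y\|_2\le\sqrt n\,\|y\|_\infty$.

Let $b_j$ be the projection of $-\nabla D_j/D_j(z)$ onto $W_q$. The $j$th term of $F(z+y)$ is a constant plus $\langle m_j,y\rangle/(1-\langle b_j,y\rangle)$ for some $m_j\in W_q$. Hence
$$f_p(y)=\sum_j\langle m_j,y\rangle\langle b_j,y\rangle^{p-1}\qquad(p\ge1).$$
Since $D_j(z\pm y)>0$ when $\|y\|_\infty\le1/2$, we have $|\langle b_j,y\rangle|\le2\|y\|_\infty$.

For $p\ge2$, only heads with $b_j\ne0$ contribute. Group them into classes according to the line spanned by $b_j$. By Lemma 1(c), each class has at most $q$ members. A class with unit direction $\xi$ contributes to $f_p$ a polynomial
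$$G_p(y)=\langle\xi,y\rangle^{p-1}\langle g_p,y\rangle$$
for some $g_p\in W_q$. We bound this contribution first for $2\tau<p\le p_0$, and then for larger $p$.

Apply Lemma 2 to the nonzero projections of the gradients $\nabla D_j$. Put $\mathcal D=\prod_t\partial_{v_t}^2$ and $v=2\sum_tv_t$. The contribution of any other class is affine along some $v_t$, so $\mathcal D$ annihilates it. For $p>2\tau$, the product rule gives
$$\mathcal Df_p(y)=\frac{(p-1)!}{(p-2\tau)!}\,\langle\xi,y\rangle^{p-2\tau-1}\langle g_p',y\rangle,\qquad g_p'=(p-2\tau)g_p+\langle g_p,v\rangle\xi.$$
Since $\langle\xi,v\rangle=2\tau$, we have $\langle g_p',v\rangle=p\langle g_p,v\rangle$. It follows that $\|g_p\|_2\le(1+\|v\|_2)\|g_p'\|_2$. Evaluating at a unit vector that bisects the smaller angle between $\xi$ and $\pm g_p'$ gives $\|g_p'\|_2\le2^p\|\mathcal Df_p\|$.

A polynomial $f$ of degree at most $p$ satisfies $\|\partial_wf\|\le p^2\|w\|_2\|f\|$ (Kellogg, 1928). Applying this $2\tau$ times yields
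$$\|g_p\|_2\le e^{O(qL\ln n)}\mu\qquad(2\tau<p\le p_0).\tag{5}$$

By homogeneity, we may now assume $\|y\|_\infty=1/2$. Let $X$ be the largest $|G_p(y)|$ with $2\tau<p\le p_0$. By (5), $X\le e^{O(qL\ln n)}\mu$. With the product taken over the class,
$$\sum_{i\ge0}G_{2\tau+1+i}(y)\,\zeta^i=\frac{Q(\zeta)}{\prod_j(1-\langle b_j,y\rangle\zeta)}$$
for a polynomial $Q$ of degree less than $q$. Multiplying out shows that the coefficients of $Q$ have magnitude at most $2^qX$. The right side therefore has magnitude at most $2^{2q+1}X$ on $|\zeta|=1/2$. Cauchy's estimate gives $|G_p(y)|\le2^{2q+1}2^pX$ for all $p>2\tau$. Summing over at most $n$ classes completes the proof. $\square$

Let $P$ be the product of those $F_1,\dots,F_s$ that are not identically zero on $\mathbb R^I$. Put $\varepsilon=(100ns)^{-2}$ and $E_q=C_1sqL\ln n$, where $C_1$ is a large universal constant.

**Lemma 4.** *If $\|z\|_\infty\le1/2$, there is $y'\in W_q$ with $\|y'\|_2\le\varepsilon$ such that*
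$$|P(z+\zeta y)|\le e^{E_q}|P(z+y')|$$
*for all $y\in W_q$ with $\|y\|_\infty\le1/8$ and all complex $\zeta$ with $|\zeta|\le1$.*

*Proof.* We may assume $W_q\ne\{0\}$. For each factor $F$, Lemma 3 gives $|F(z+\zeta y)|\le2e^K\mu$, where $\mu$ depends on the factor. If some $\mu$ is zero, we are done. Otherwise, it suffices to find one $y'$ at which every factor has magnitude at least $e^{-O(qL\ln n)}\mu$.

We use two facts about real polynomials of degree at most $p$. First, a univariate polynomial bounded by $1$ on $[-1,1]$ has coefficients of magnitude at most $3^p$. Second, for a convex body $\Omega$ of dimension at most $n$ and a subset $S$ of positive volume,
$$\sup_\Omega|f|\le\left(\frac{4n\operatorname{vol}\Omega}{\operatorname{vol}S}\right)^p\sup_S|f|$$
(Brudnyi and Ganzburg, 1973).

Let $\Omega$ be the ball of radius $\varepsilon$ in $W_q$. Let $f$ be the Taylor polynomial of $F(z+\cdot)$ of degree
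$$p_1=2p_0+2\left\lceil\frac{K+1}{\ln(1/\varepsilon)}\right\rceil.$$
The first fact, applied on lines through the origin, gives $\sup_\Omega|f|\ge3^{-p_1}\varepsilon^{p_0}\mu$. By the second,
$$|f|\ge(24ns)^{-p_1}\varepsilon^{p_0}\mu\tag{6}$$
outside a subset of $\Omega$ of relative volume at most $1/(2s)$.

By Lemma 3, the Taylor remainder on $\Omega$ is at most $e^K\mu(4\varepsilon)^{p_1}$. This is at most half the right side of (6), because $96ns\varepsilon\le\sqrt\varepsilon$ and $e^K\varepsilon^{p_1/2}\le\varepsilon^{p_0}/2$. The right side of (6) is $e^{-O(qL\ln n)}\mu$. A union bound over the factors gives $y'$. $\square$

We now find a point far from the zeros of $P$ by maximizing $|P|$, an idea used in polynomial plank theorems (Glazyrin et al., 2023). We use a separate variable and penalty for each $q$.

**Lemma 5.** *There are a universal constant $C_2$ and a point $z$ with $\|z\|_\infty\le1/2$ such that $P(z+\sum_q\delta_q)\ne0$ whenever $\delta_q\in W_q$ and*
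$$\sum_{q\ge2}q\,\|\delta_q\|_\infty\le\frac1{C_2\,sL(\ln n)^3}.$$

*Proof.* By Lemma 1(a), $P$ is invariant under translation by $W_1$, so we may ignore $\delta_1$. Put $\rho=1/(32J)$, and note that $\varepsilon\le\rho$.

Consider tuples $(z_q)_{q\ge2}$ with $z_q\in W_q$ and $\|z_q\|_\infty\le4\rho$. Their sums $z=\sum_qz_q$ satisfy $\|z\|_\infty\le1/8$. Define
$$\Psi=|P(z)|\exp\Big(-\sum_{q\ge2}E_q\|z_q\|_\infty/\rho\Big).$$
Its maximum $\Psi^*$ is positive, because $W_{2^J}=\mathbb R^I$ and $P$ is a nonzero rational function. Call a tuple *good* if $\Psi\ge\Psi^*/2$. Fix a good tuple and $q\ge2$, and write $E=E_q$.

First, $\|z_q\|_\infty\le3\rho$. To see this, apply Lemma 4 at $z-z_q$ with $y=z_q$. Replacing $z_q$ by the resulting $y'$ multiplies $\Psi$ by at least $\exp(E\|z_q\|_\infty/\rho-2E)$. This factor cannot exceed $2$.

Next, take $y\in W_q$ with $\|y\|_\infty=\rho$, and put
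$$\varphi(\zeta)=\frac{P(z+\zeta y)}{2P(z)}.$$
For real $\zeta\in[-1,1]$, replacing $z_q$ by $z_q+\zeta y$ gives an admissible tuple. Hence $\ln|\varphi(\zeta)|\le E|\zeta|$. In the same way, $|P(z+y')|\le2e^E|P(z)|$ whenever $y'\in W_q$ and $\|y'\|_\infty\le\rho$. Lemma 4 then gives $\ln|\varphi|\le2E$ on the closed unit disc.

Put $\alpha=1-1/\ln E$. On the upper half-plane, the harmonic function
$$\eta(\zeta)=\frac{\operatorname{Re}\,((-\mathrm i\zeta)^\alpha)}{\cos(\pi\alpha/2)}$$
satisfies $|\zeta|^\alpha\le\eta(\zeta)\le|\zeta|^\alpha\ln E$. Thus $\ln|\varphi|\le2E\eta$ on the boundary of the upper half-disc, and so also inside it by subharmonicity. The lower half-disc is symmetric. For $|\zeta|\le1/(E\ln E)$ we obtain
$$\ln|\varphi(\zeta)|\le2(E\ln E)^{1/\ln E}\le2e^2.$$
Cauchy's estimate now gives $|\varphi'(0)|=O(E\ln E)$. Therefore, at every good tuple,
$$\big|\partial_y\ln|P(z)|\big|\le O\big(sqL(\ln n)^3\big)\,\|y\|_\infty\qquad\text{for all }y\in W_q.$$
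The penalty term in $\ln\Psi$ obeys the same Lipschitz bound.

Start at a maximizer and move along $(z_q+\theta\delta_q)_q$ for $0\le\theta\le1$. For large $C_2$, these tuples are admissible, and $\ln\Psi$ decreases at rate at most $1/2$ while the tuple is good. Since $1/2<\ln2$, the tuple stays good up to $\theta=1$. In particular, $P$ is nonzero there. $\square$

*Proof of Theorem 1.* We round the point $z$ of Lemma 5 using the following theorem of Bansal et al. (2019). Given vectors $c_i$ of Euclidean norm at most $1$ and $z\in[-1,1]^I$, there is a random $x\in\{\pm1\}^I$ such that $Y=\sum_i(x_i-z_i)c_i$ satisfies
$$\mathbb E\exp\langle\theta,Y\rangle\le\exp(20\|\theta\|_2^2)\qquad\text{for all }\theta.$$

Put $\lambda_q=2\kappa/q$. Let $c_i$ be the concatenation over $q$ of the vectors $\Pi_qe_i/\sqrt{(J+1)\lambda_q}$. By Lemma 1(b), $\|c_i\|_2\le1$. The $i$th coordinate of $\Pi_q(x-z)$ is $\langle\Pi_qe_i,\Pi_q(x-z)\rangle$, which has the form $\langle\theta,Y\rangle$ with $\|\theta\|_2\le\lambda_q\sqrt{J+1}$. A union bound over $i$ and $q$ gives a vertex $x$ with
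$$\|\Pi_q(x-z)\|_\infty=O(\lambda_q\ln n)\qquad\text{for every }q.$$

Choose any $k$ coordinates in $I\setminus\{n\}$. Let $x'$ agree with $x$ elsewhere and take arbitrary values in $[-1,1]$ on these coordinates. By Lemma 1(b) and Cauchy–Schwarz, the entries of $\Pi_q$ have magnitude at most $\lambda_q$. So $\Delta=x'-z$ satisfies $\|\Pi_q\Delta\|_\infty=O(\lambda_q(k+\ln n))$.

Write $\Delta=\sum_q\delta_q$, where
$$\delta_1=\Delta-\Pi_1\Delta,\qquad\delta_q=(\Pi_{q/2}-\Pi_q)\Delta\quad(q\ge2).$$
The subspaces are nested, so $\delta_q\in W_q$. Moreover,
$$\sum_{q\ge2}q\|\delta_q\|_\infty=O\big(J\kappa(k+\ln n)\big)=O\left(\frac{kRL(\ln n)^3}{n}\right).$$
For large $C$, (1) and Lemma 5 imply $P(x')\ne0$.

Thus each of $F_1,\dots,F_s$ is either identically zero or nowhere zero on this solid $k$-dimensional face. By continuity, each has constant sign there. The vertices of the face, with the last input bit set to $0$, form the required subcube. Parity is nonconstant on every edge, so taking $k=1$ gives the second assertion. $\square$

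**Remark 1 (tightness).** If $h\le n$ and $hs\ge n$, then parity is sign-represented by $h$ heads with $B=O(\log n)$ and $r=1$, post-processed by an $s$-test function. The construction splits the partial-fraction construction of Rajaraman et al. (2026) over $s$ coordinates.

Let $t=x_1+\dots+x_n$. Head $j$ gives weight $1$ to zeros and $j+1$ to ones, and uses the value $x_i$. Before projection, it outputs $(j+1)t/(n+jt)$. These functions have distinct poles. Together with the constant $1$, they therefore span all $Q(t)/\prod_j(n+jt)$ with $\deg Q\le h$.

Factor $\prod_{i=1}^n(i-\tfrac12-t)$ as $Q_1\cdots Q_s$ with each degree at most $h$. Choose the output projections and a bias $\beta\in\mathbb R^s$ so that the $a$th coordinate of $\beta+\sum_jA_j$ is $Q_a(t)/\prod_j(n+jt)$. Then $u(y)=-\prod_a(y_a+\beta_a)$ is an $s$-test function, and the layer's output is positive exactly when $t$ is odd.

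**Remark 2 (other functions).** Theorem 1 applies to every function that is nonconstant on all $k$-dimensional subcubes. One example is divisibility of the Hamming weight by $k+1$.

## 4 ReLU network post-processing

Since ReLU networks are piecewise affine, Theorem 1 applies to them without approximation.

**Theorem 2.** *Let $n\ge3$, and let $T$ be a layer with $h$ heads, each $(B,r)$-quantized, post-processed by a ReLU network on $\mathbb R^d$ of width $m$ and depth $\ell$. If $T$ sign-represents parity, then*
$$h\,r\cdot\min\{2^m,(m+1)^d\}^{\ell}\ge\frac{n}{2C(B+\ln n)^2(\ln n)^6}.$$

*Proof.* An arrangement of $m$ hyperplanes cuts an open convex subset of $\mathbb R^d$ into at most $\sigma=\sum_{i=0}^d\binom mi$ open cells. We have $m+1\le\sigma\le\min\{2^m,(m+1)^d\}$.

Start with the single cell $\mathbb R^d$. At each layer, the pre-activations are affine on every current cell. Record these affine functions as tests, and subdivide the cell by the nonconstant ones. After $\ell$ layers, also record the affine output function of each cell. The number of tests is at most
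$$m(1+\sigma+\dots+\sigma^{\ell-1})+\sigma^\ell\le2\sigma^\ell.$$

The closures of the final cells cover $\mathbb R^d$, and the signs of the tests determine which closures contain a given point. On each closure, the network equals one of the tests. So the network is a $2\sigma^\ell$-test function, and Theorem 1 applies. $\square$

**Corollary 1.** *Suppose that $B,r\le(\log n)^{O(1)}$ and that $T$ in Theorem 2 sign-represents parity.*

1. *If the network has fixed size, then $h\ge n/(\log n)^{O(1)}$ for every $d$. This is optimal up to the logarithmic factor, by Remark 1 with $s=1$.*
2. *If $m\ell=o(\log n)$, then $h\ge n^{1-o(1)}$ for every $d$.*
3. *If $d=1$, then $h(m+1)^\ell\ge n/(\log n)^{O(1)}$ for every width and depth.*
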